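# The Flattest Objective Wins: When Rescaled Conflict-Free Federated Learning Reaches the Minimax-Fair Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict-free federated methods never step against a client's gradient. Their usual guarantee, Pareto stationarity, says nothing about fairness. We show that rescaling the direction, as FedLF does, can determine the final model. Under a rank condition, rescaled multiple-gradient descent with small, slowly varying steps keeps lowering an objective that is flatter than the others, even along the Pareto set. For smooth strongly convex losses satisfying this condition, it therefore minimizes any suitably down-weighted smooth, convex, increasing function of the losses, from every start. For FedLF with slowly vanishing learning rates, a bounded run equalizes all losses if flatness and nondegeneracy hold at its limit points. In a region where these conditions hold and a nondegenerate minimax model is the only fair point with dependent gradients, slow geometric decay of the learning rate gives linear convergence to that model. Throughout, we assume exact gradients, full participation, a positive tolerance for combining layers, and a direction that never vanishes exactly.

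**Contents**

- A Theoretical Analysis and Proof
  - A.1 Analysis of the Rescaled Fair Direction
  - A.2 Convergence Analysis
  - A.3 Related Work and Difference
- B Limitation Analysis and Future Work

## A Theoretical Analysis and Proof

Section A.1 poses the question and fixes the algorithm. Section A.2 proves a general selection principle (Theorem 1), exact fairness of FedLF (Theorem 2), and a linear rate (Theorem 3), each under the conditions stated there. Section A.3 compares these results with earlier work.

### A.1 Analysis of the Rescaled Fair Direction

Pan et al. [12] designed FedLF to bring the clients' losses together without conflicting with any client. Their evidence that the final model is fair is experimental, and there is a reason to expect failure. A client may start with a smaller loss than it has at the fair optimum. That loss must then rise, although every update direction points downhill for it.

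**[Previous tries].** The analysis in [12], like the general theory in [4, 5, 9], studies runs in which the losses or their mean decrease. Its main target is Pareto stationarity, a test that is passed even by a model fitted to a single client. The implementation of FedLF has one more step: it stretches the direction to the length of the mean gradient. This step is the source of our guarantees.

**[Setting].** There are $m\ge2$ clients with $C^2$ losses $F=(F_1,\dots,F_m)$ on $\mathbb R^n$. Let $J$ be the $m\times n$ Jacobian, $\bar F$ the mean loss, and $\bar g=\nabla\bar F$. The server adds an objective $P=\Psi(F)$, where $\Psi$ is $C^2$ on an open set containing the range of $F$. Put

$$q=\nabla\Psi(F),\qquad \nabla P=J^Tq,\qquad Z=\operatorname{conv}\{e_1,\dots,e_m,q\}.$$

In each round the layers are split into groups. For a group $S$, with corresponding columns $J_S$, Problem (3) of the appendix of [12] computes

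$$z^S\in\arg\min_{z\in Z}\|J_S^Tz\|,\qquad v_S=J_S^Tz^S. \tag{1}$$

Let $v$ be the concatenation of the $v_S$. A *step of length* $h>0$ is

$$\omega^+=\omega+hd,\qquad d=-v/a,\qquad a=\|v\|. \tag{2}$$

FedLF takes $P=-\cos\theta$, where $\theta$ is the angle between $F$ and $\vec1$, and $h_t=\eta_t\|\bar g(\omega^t)\|$.

**[Combine Layers].** FedLF merges a group with a neighbor when its fragment vanishes. We read this test with an arbitrary fixed tolerance $\tau>0$, so that merging occurs when $\|v_S\|\le\tau$. We use only the following consequence:

$$a>\tau,\quad\text{or all layers form one group.} \tag{3}$$

**[Analysis].** Write $u=Jd$. Optimality in (1) gives $(J_S^Tz)\cdot v_S\ge\|v_S\|^2$ for all $z\in Z$. Equality holds at $z^S$ and at every generator of $Z$ that has positive weight in $z^S$. Summing over the groups,

$$u_i\le-a\ \ \text{for all } i,\qquad q\cdot u\le-a. \tag{4}$$

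Moreover, $u_k=-a$ if $e_k$ has positive weight in every group. If there is one group, with minimizer $z$, then $z\cdot u=-a$.

The intuition for what follows is simple. Near a stationary point, a rescaled step overshoots. All objectives with positive weight gain the same amount $ha$ to first order, but each pays $h^2/2$ times its own curvature. The flattest one comes out ahead.

Call $\omega$ *stationary* if $J^Tz=0$ for some $z\in Z$. Call it *regular* if $\nabla P\ne0$, $0\notin Z$, and, in case $\omega$ is stationary:

- **(R1)** $\operatorname{rank}J=m-1$.
- **(R2)** $d^T(\nabla^2F_i-\nabla^2P)d>0$ for all nonzero $d\in\ker J$ and all $i$ with $F_i\not\equiv P$.

The stationary set is closed. Near a regular point, $J$ has constant rank on this set, so its kernel varies continuously there. Hence the regular points form an open set.

A positive sequence $(h_t)$ is *$\xi$-slow* if $h_t\le\xi$ and $|h_{t+1}/h_t-1|\le\xi$ for all its terms. A *run* is an infinite sequence of steps (2). Constants $c,C>0$ may depend on the problem and on $\tau$, but not on the step lengths.

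**Remarks.** Rescaling is undefined when $v=0$, so a run has $v\neq0$ throughout. This holds wherever $J$ has rank $m$ and $0\notin Z$. For the objectives below, $0\in Z$ can occur only where all losses are equal. If the losses are real-analytic, both exceptional sets are analytic, and a ray starting outside them meets them in a countable set. From such a start, arbitrarily small absolutely continuous perturbations of the learning rates produce a run almost surely. The proofs below tolerate such perturbations.

### A.2 Convergence Analysis

We first treat a general objective $P$. We then specialize to FedLF and finally derive its rate.

#### A.2.1 The Flattest Objective Decreases

**Theorem 1.** *Let $K$ be a compact set of regular points. There is $c>0$ such that for every $\epsilon>0$ there is $\xi>0$ with the following property. If $\omega^s,\dots,\omega^{t-1}\in K$ and the lengths $h_s,\dots,h_{t-1}$ are $\xi$-slow, then*

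$$P(\omega^t)\le P(\omega^s)+\epsilon-c\sum_{r=s}^{t-1}h_r^2. \tag{5}$$

The losses need not be convex. The set $K$ may contain Pareto optimal points, at which no common descent direction exists.

**Proof:**

**[Part 1].** We construct a weight function. Let $K_0$ be the set of stationary points in $K$, and write $H_z=\sum_iz_i\nabla^2F_i$.

Fix $\omega\in K_0$. By (R1), the vectors $z\in Z$ with $J^Tz=0$ form a compact convex subset of a line. This subset misses $0$, so it lies on a ray. Let $\hat z(\omega)$ be the unit vector of the ray, and let $\ell(\omega)>0$ be the least norm in the subset. Limits of such vectors are again such vectors. Thus $\hat z$ is continuous and $\ell$ is lower semicontinuous on $K_0$.

Write $\ell\hat z=\sum_i\lambda_ie_i+\mu q$ as a convex combination. The quadratic forms $\nabla^2P$ and $H_q$ agree on $\ker J$, so

$$\ell H_{\hat z}-\nabla^2P=\sum_i\lambda_i(\nabla^2F_i-\nabla^2P)\quad\text{on }\ker J.$$

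Some $i$ with $F_i\not\equiv P$ has $\lambda_i>0$, since otherwise $\nabla P=J^T(\ell\hat z)=0$. By (R2), the displayed form is positive definite. Hence a constant $\kappa$ slightly below $\ell(\omega)$, and some $c>0$, satisfy

$$0\le\kappa\le\ell,\qquad d^T(\kappa H_{\hat z}-\nabla^2P)d\ge6c\quad\text{for all unit }d\in\ker J \tag{6}$$

at all points of $K_0$ near $\omega$. Convex combinations of values of $\kappa$ preserve (6). A finite cover and a partition of unity give a smooth function $\kappa\ge0$ on $\mathbb R^n$ and a single $c>0$ for which (6) holds on $K_0$. If $K_0$ is empty, take $\kappa=0$ and $c=1$.

**[Part 2].** Let $\sigma(\omega)=\min_{\|z\|=1}\|J^Tz\|$, which is locally Lipschitz. Fix any $\delta>0$ with $\delta\|\nabla^2\bar F\|\le2c$ on $K$, and define

$$V(\omega,h)=P(\omega)+\delta\bar F(\omega)-\tfrac h2\,\kappa(\omega)\sigma(\omega).$$

We claim that, for small $\xi$, every step from $\omega\in K$ of length $h\le\xi$ satisfies

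$$V(\omega^+,h')\le V(\omega,h)-ch^2\quad\text{whenever }|h'/h-1|\le\xi. \tag{7}$$

Suppose not. Take a sequence of violations with $h\to0$ and $h'/h\to1$; we suppress its index. After passing to a subsequence, $\omega\to\bar\omega\in K$, $d\to\bar d$, and one of two cases holds.

*Case 1: $\|u\|/h\to\infty$.* We have $\sigma(\omega)\le Ca\le C\|u\|$. With one group, this follows from $\sigma\le a/\|z\|$, since $\|z\|$ is bounded below on $K$. With several groups, it follows from $a>\tau$. So the last term of $V$ changes by $O(h^2)+o(h)\|u\|$.

By (4), $P$ rises by at most $O(h^2)$, and $\bar F$ changes by at most $-h\|u\|/m+O(h^2)$. The change in $V$, divided by $h^2$, therefore tends to $-\infty$. This is a contradiction.

*Case 2: $\|u\|=O(h)$.* Now $a=O(h)$, so by (3) there is eventually one group. Along a subsequence, its minimizer $z$ tends to some $\bar z\in Z(\bar\omega)$ with $J(\bar\omega)^T\bar z=0$. Thus $\bar\omega\in K_0$ and $\bar d\in\ker J(\bar\omega)$. Writing $\hat z=\hat z(\bar\omega)$ and $\bar\kappa=\kappa(\bar\omega)$, we have $z/\|z\|\to\hat z$ and $\|\bar z\|\ge\bar\kappa$.

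Put $s_i=\bar d^T\nabla^2F_i(\bar\omega)\bar d$ and $s_P=\bar d^T\nabla^2P(\bar\omega)\bar d$. Choose a unit vector $w$ with $\|J(\omega^+)^Tw\|=\sigma(\omega^+)$. By (R1), its sign can be chosen so that $w\to\hat z$. Since $\|u\|=O(h)$ and $z\cdot u=-a$,

$$\begin{aligned}\sigma(\omega^+)\ge w\cdot J(\omega^+)d&=w\cdot u+h\,w\cdot s+o(h)\\&=-\frac a{\|z\|}+h\,\hat z\cdot s+o(h).\end{aligned} \tag{8}$$

Also $\sigma(\omega)\le a/\|z\|$, and both $\sigma(\omega)$ and $\sigma(\omega^+)$ are $O(h)$. Hence

$$\begin{aligned}h'\kappa(\omega^+)\sigma(\omega^+)-h\kappa(\omega)\sigma(\omega)&=h\bar\kappa\,\big(\sigma(\omega^+)-\sigma(\omega)\big)+o(h^2)\\&\ge-2ha+h^2\bar\kappa\,\hat z\cdot s+o(h^2).\end{aligned}$$

By (4), $P$ changes by at most $-ha+\frac12h^2s_P+o(h^2)$, and $\delta\bar F$ changes by at most $ch^2+o(h^2)$. In the change of $V$, the terms $ha$ cancel. Using (6), that change is at most

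$$-\tfrac12h^2(\bar\kappa\,\hat z\cdot s-s_P)+ch^2+o(h^2)\le-2ch^2+o(h^2).$$

This is again a contradiction, so (7) holds.

**[Part 3].** Sum (7) over the steps, taking $h'=h_{t-1}$ in the last one. For $\xi\le1$, all points involved lie within distance $1$ of $K$, where $|V-P|\le C(\delta+\xi)$. Choosing first $\delta$ and then $\xi$ small gives (5). Q.E.D.

We will use the theorem in the following form. Let $\Omega$ be compact, and suppose that $\Omega\cap\{P\ge p\}$ consists of regular points. For each $\epsilon>0$, if $\omega^s,\dots,\omega^{t-1}\in\Omega$ and the lengths are sufficiently slow, then

$$P(\omega^t)\le\max\Big\{p,\ P(\omega^s)-c\sum_{r=s}^{t-1}h_r^2\Big\}+\epsilon. \tag{9}$$

If none of these iterates has $P<p$, this follows from (5). Otherwise let $\omega^r$ be the last one that does. Then $P(\omega^{r+1})\le p+\epsilon/2$, and we apply (5) from $r+1$ with $\epsilon/2$.

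**Corollary 1.** *Suppose that $\alpha I\preceq\nabla^2F_i\preceq\beta I$ with $\alpha>0$, and that $\operatorname{rank}J\ge m-1$ on the Pareto set. Assume one of the following:*

*(a) $\Psi$ is convex on $\mathbb R^m$, with $\nabla\Psi\ge0$ and $0<\|\nabla\Psi\|_1<\alpha/\beta$.*

*(b) $\Psi(y)=y_1$, and $\nabla^2F_i\succ\nabla^2F_1$ on the Pareto set for all $i\ne1$.*

*For every $\omega^0$ there is $\xi>0$ such that each run from $\omega^0$ with $\xi$-slow lengths satisfying $h_t\to0$, $h_{t+1}/h_t\to1$ and $\sum h_t^2=\infty$ converges to the minimizer of $P$.*

**Proof:** Every $z\in Z$ is nonnegative and nonzero, so stationary points are Pareto optimal. In case (a), $\nabla^2P\preceq\beta\|q\|_1I\prec\alpha I$ on $\ker J$. In both cases, $P$ is coercive and has positive definite Hessian. Thus every point except its minimizer is regular.

By (9) and induction, the run stays in $\{P\le P(\omega^0)+1\}$. Applying (9) to its tails gives $\limsup P(\omega^t)\le p+\epsilon$ for all $p>\min P$ and $\epsilon>0$. Q.E.D.

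**Remarks.** Case (a) lets the server choose the final model while using only conflict-free directions. For example, $\Psi(y)=\frac{\alpha}{2\beta r}\log\sum_ie^{ry_i}$ brings the worst loss within $(\log m)/r$ of its minimum. Case (b) is normalized multiple-gradient descent with no added objective. It ends up serving only the flattest client.

The rank condition is generic when $n\ge2m-3$. Indeed, it can fail for $F+A\omega$ only if $A=M-J(\omega)$ for some $\omega$ and some $M$ of rank at most $m-2$. These matrices $A$ lie in finitely many $C^1$ images of manifolds of dimension at most $n+(m-2)(n+2)<mn$. They form a null set.

#### A.2.2 Convergence of FedLF

From now on the losses are positive, $P=-\cos\theta$, and $h_t=\eta_t\|\bar g(\omega^t)\|$. A point is *fair* if $\theta=0$. Differentiation gives

$$q=\frac{\cos\theta}{\|F\|^2}\,(F-\hat F\,\vec1),\qquad \hat F=\frac{\|F\|^2}{\vec1\cdot F}\ge\bar F. \tag{10}$$

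In particular, $q\cdot F=0$, $\sum_iq_i\le0$, and $\|q\|=\sin\theta/\|F\|$.

Call a point *blocked* if it is unfair and stationary, or fair with $\operatorname{rank}J<m$.

**Lemma 1.**

*(a) On each compact set there is $c_0>0$ such that*

$$F\cdot z\ge0\quad\text{and}\quad\|z\|\ge c_0\|q\|\qquad\text{for all }z\in Z. \tag{11}$$

*(b) Each compact set of unblocked points has a neighborhood on which all sufficiently short steps satisfy $\bar F(\omega^+)\le\bar F(\omega)-ch$.*

*(c) If $\alpha I\preceq\nabla^2F_i\preceq\beta I$ with $\alpha>0$, then (R2) holds wherever $(\beta/\alpha-1)\sin\theta<2\|F\|/\sqrt m$.*

**Proof:** (a) Write $z=\lambda+\mu q$ with $\lambda,\mu\ge0$ and $\sum_i\lambda_i+\mu=1$. Then $F\cdot z=F\cdot\lambda\ge(1-\mu)\min_iF_i$. If $\mu\le1/2$, this bounds $\|z\|$ below, while $\|q\|$ is bounded above. If $\mu>1/2$, then $\|z\|\ge\frac12\max_iq_i$. Finally, $q\cdot F=0$ implies $\max_iq_i\ge c\|q\|$.

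(b) Since $\bar F$ changes by at most $-h\|u\|/m+O(h^2)$, it suffices to bound $\|u\|$ below near each unblocked point. With several groups, $\|u\|\ge a>\tau$. With one group, $a$ is bounded below near a nonstationary point. Near a fair point of rank $m$, (4) and (11) give $\|u\|\ge a/\|q\|\ge c_0\sigma$, which is also bounded below.

(c) Let $Q_+$ and $Q_-$ be the sums of the positive and negative parts of $q$. Since $Q_+\le Q_-$, we have $Q_+\le\|q\|_1/2\le\sqrt m\sin\theta/(2\|F\|)$. For a unit vector $d\in\ker J$,

$$d^T\nabla^2P\,d\le\beta Q_+-\alpha Q_-\le(\beta-\alpha)Q_+<\alpha.$$

Q.E.D.

Consider learning rates such as $\eta_t=(t+t_0)^{-1/2}$, which satisfy

$$\eta_t\to0,\qquad \eta_{t+1}/\eta_t\to1,\qquad \sum_t\eta_t^2=\infty. \tag{12}$$

**Theorem 2.** *Take a bounded FedLF run with learning rates satisfying (12), from any initial model, and let $\Lambda$ be its set of limit points. Suppose that $\bar g\ne0$ on $\Lambda$ and that every unfair point of $\Lambda$ is regular. Then $\theta(\omega^t)\to0$. If, in addition, $\Lambda$ has only finitely many points with $\operatorname{rank}J<m$, then the run converges to one of them.*

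**Proof:**

**[Part 1].** Near $\Lambda$, the function $\|\bar g\|$ is Lipschitz and bounded below. So the lengths $h_t$ also satisfy (12). Fix $p>-1$. Since regularity is an open condition, $\Lambda$ has a compact neighborhood $\Omega$ such that $\Omega\cap\{P\ge p\}$ is regular. A tail of the run lies in $\Omega$, and (9) gives $\limsup P(\omega^t)\le p+\epsilon$ for every $\epsilon>0$. Hence $P(\omega^t)\to-1$.

**[Part 2].** Now $\Lambda$ is fair, and under the additional assumption it has finitely many blocked points. Suppose that $\bar F(\omega^t)$ does not converge. Choose a closed interval $I$ of positive length strictly between its lower and upper limits, avoiding the losses of those blocked points. By Lemma 1(b), every late step starting with $\bar F\in I$ lowers $\bar F$. Since $h_t\to0$, the run eventually cannot cross $I$ upward. This is a contradiction, so $\bar F(\omega^t)$ converges.

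Suppose that some point of $\Lambda$ is unblocked. Take a ball of radius $2r$ around it on which Lemma 1(b) holds. The run cannot remain in this ball forever, because $\sum h_t=\infty$. So it travels infinitely often from radius $r$ to radius $2r$, and $\bar F$ drops by at least $cr$ on each trip. This contradicts the convergence of $\bar F(\omega^t)$.

Thus $\Lambda$ is finite and blocked. It is connected because $h_t\to0$, so it is a single point. Q.E.D.

For smooth strongly convex losses, Lemma 1(c) holds everywhere once the losses are multiplied by a large common constant. Suppose also that $\operatorname{rank}J\ge m-1$ everywhere. A bounded run satisfying (12) can then fail to become fair only by accumulating at the minimizer of $\bar F$ or at an unfair critical point of the cosine.

We next give conditions that guarantee boundedness. For $0<\bar\theta\le\pi/2$, call

$$\Omega=\{\omega:\theta(\omega)\le\bar\theta,\ \bar F(\omega)\le R\}$$

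*admissible* if it is compact, $\bar g\ne0$ on it, its unfair points are regular, and none of its points with $\bar F=R$ is blocked.

**Lemma 2.**

*(a) Let $\Omega$ be admissible and $\theta_0<\bar\theta$. Every run with $\theta(\omega^0)\le\theta_0$, $\bar F(\omega^0)\le R$ and sufficiently slow learning rates stays in $\Omega$.*

*(b) Let the losses be smooth and strongly convex. Suppose that, at fair points with $\bar F\le R$, we have $J^Tz\ne0$ for $z=\vec1$ and for all nonzero $z\perp\vec1$. Suppose also that $J$ has rank $m$ at fair points with $\bar F=R$. Then $\Omega$ is admissible for all small $\bar\theta$.*

**Proof:** (a) We use induction on the round. Within $\Omega$, $\xi$-slow learning rates give $O(\xi)$-slow lengths. Apply (9) with $-\cos\theta_0<p<p+\epsilon<-\cos\bar\theta$. This preserves $\theta\le\bar\theta$.

By Lemma 1(b), there is $r>0$ such that short steps from $\Omega\cap\{\bar F\ge R-r\}$ lower $\bar F$. Other short steps from $\Omega$ raise it by less than $r$. This preserves $\bar F\le R$.

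(b) Strong convexity gives compactness. At the fair points in question, $\ker J^T$ meets $\vec1^\perp$ trivially, so $\operatorname{rank}J\ge m-1$. For small $\bar\theta$, compactness extends this bound and the condition $\bar g\ne0$ to $\Omega$. It also gives full rank on $\Omega\cap\{\bar F=R\}$, so no point there is blocked. Lemma 1 gives (R2), and gives $0\notin Z$ at unfair points.

Finally, suppose that $\nabla P$ vanishes along a sequence of unfair points with $\bar F\le R$ and $\theta\to0$. A limit of $q/\|q\|$ is then a unit null vector of $J^T$ at a fair point. It is orthogonal to $F$, hence to $\vec1$, contrary to the assumption. Q.E.D.

**Corollary 2.** *Let the losses be positive, smooth and strongly convex. After almost every sufficiently small affine perturbation $F+A\omega+f$, the following holds. For every $R$ there are $\theta_0,\xi>0$ such that each run with $\theta(\omega^0)\le\theta_0$, $\bar F(\omega^0)\le R$ and $\xi$-slow learning rates satisfying (12) converges to a model with exactly equal losses.*

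**Proof:** For the perturbed losses and a unit vector $z$, consider the $n+m-1$ equations

$$J^Tz=0,\qquad F_1=\dots=F_m.$$

They are $C^1$, and their derivative in $(A,f)$ is onto. Their solutions $(\omega,z,A,f)$ therefore form a $C^1$ manifold of the same dimension as the space of pairs $(A,f)$. Apply Sard's theorem to its projection onto that space. For almost every $(A,f)$, the solutions $(\omega,z)$ are isolated, so each compact set contains finitely many fair blocked points.

Restricting to $z\perp\vec1$, or to $z=\vec1/\sqrt m$, gives a manifold of smaller dimension. For almost every $(A,f)$, these restricted systems have no solution. Increase $R$ slightly to avoid the losses of fair blocked points, and apply Lemma 2 and Theorem 2. Q.E.D.

**[Fairness takes priority].** In $\mathbb R^2$, take $e=(1,0)$ and

$$F_1=\tfrac12\|\omega-e\|^2+2,\qquad F_2=\tfrac12\|\omega\|^2+1.$$

The fair set is the line $\omega_1=3/2$. Its only blocked point is $(3/2,0)$, with null vector $(3,-1)$. By Lemma 2 and Theorem 2, nearly fair runs with sufficiently slow rates satisfying (12) converge to this point. Its losses are $(17/8,17/8)$, whereas $e$ gives $(2,3/2)$, and it is not Pareto stationary. So the fair-driven objective can prevent Pareto stationarity, contrary to the assertion in Appendix A.1 of [12]. The next section treats the case in which fairness and efficiency are compatible.

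#### A.2.3 Convergence Rate

We use the following nondegeneracy condition.

**(M)** The point $\omega^*$ is fair, with common loss $F^*$. Each $\nabla^2F_i(\omega^*)$ is positive definite, $\operatorname{rank}J(\omega^*)=m-1$, and $J(\omega^*)^T\nu=0$ for some $\nu>0$ with $\sum_i\nu_i=1$.

For convex losses, $\max_iF_i\ge\nu\cdot F>F^*$ away from $\omega^*$. So $\omega^*$ is then the unique minimax model.

**Theorem 3.** *Assume (M). Let $\Omega$ be an admissible region whose only fair blocked point is $\omega^*$, and let $\theta_0<\bar\theta$. There are $\bar\eta,c,C>0$ with the following property. If*

$$\eta_t=\eta\gamma^t,\qquad 0<\eta\le\bar\eta,\qquad 1-c\eta^2\le\gamma\le1,$$

*then every FedLF run with $\theta(\omega^0)\le\theta_0$ and $\bar F(\omega^0)\le R$ satisfies*

$$\max_i|F_i(\omega^t)-F^*|+\|\omega^t-\omega^*\|^2\le C\eta^2\gamma^{2t}\qquad\text{for all }t\ge C/\eta^2. \tag{13}$$

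Geometric decay is the type of schedule used in the experiments of [12]. For fixed $\eta$ and $\gamma<1$ as above, error $\epsilon$ takes $O(\log(1/\epsilon))$ rounds.

For smooth strongly convex losses satisfying (M) and $\bar g(\omega^*)\ne0$, a suitable region always exists. Take $R$ slightly above $F^*$. A fair blocked point with loss at most $R$ is close to $\omega^*$, so it has a positive null vector. It is therefore minimax and equals $\omega^*$, and Lemma 2(b) applies. The same lemma allows any larger $R$ below the loss of the next fair blocked point.

The proof needs a local potential. Fix a ball $B'$ centered at $\omega^*$ on which $\alpha I\preceq\nabla^2F_i\preceq\beta I$ with $\alpha>0$. Set $\chi=\alpha/(2\beta)$ and

$$y=F-F^*\vec1,\qquad E=\nu\cdot y,\qquad D=\max\{0,-\min_iy_i\},\qquad W=D+\chi E.$$

Here $E$ is the excess weighted loss, and $D$ is the amount that the best-off client must give up. We have $y+D\vec1\ge0$ and $\nu\cdot(y+D\vec1)=E+D$. Consequently, on $B'$,

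$$E\ge\tfrac\alpha2\|\omega-\omega^*\|^2,\qquad \|y\|_\infty\le\frac{E+D}{\nu_{\min}}\le CW. \tag{14}$$

**Lemma 3.** *Assume (M). There are a smaller concentric ball $B$ and a constant $C_1$ such that every sufficiently short step from $\omega\in B$ satisfies*

$$W(\omega^+)\le\max\{W(\omega)-\alpha h^2/4,\ C_1h^2\}. \tag{15}$$

*This remains true if (3) is replaced by any grouping rule such that each group has $\operatorname{rank}J_S(\omega^*)=m-1$, and $a\ge\rho\min_{z\in Z}\|J^Tz\|$ for a fixed $\rho>0$.*

**Proof:** Near $\omega^*$ we have $a\le\|q\|\|u\|\le\tau$. Thus (3) gives one group, which is a special case of the second statement. We prove that statement.

**[Part 1].** We first show that better-off clients gain little. Put $\mu'=\nu_{\min}/\|q\|$. Then $\nu=\lambda'+\mu'q$ with $\lambda'\ge0$. Dividing by $\sum_i\lambda_i'+\mu'$ shows that $r\nu\in Z$ for some $0<r\le\|q\|/\nu_{\min}$. By (1) and (11),

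$$\frac{\|J_S^Tz^S\|}{\|z^S\|}\le\frac{\|J^T\nu\|}{c_0\nu_{\min}}\longrightarrow0\quad\text{as }\omega\to\omega^*.$$

The rank assumption forces $z^S/\|z^S\|$ to approach $\pm\nu/\|\nu\|$. The inequality $F\cdot z^S\ge0$ selects the plus sign. For small $B$, we therefore have

$$z^S/\|z^S\|_1\ge\nu/2 \tag{16}$$

for each group, and also for the group consisting of all layers.

Suppose that $q_k\le0$. In any convex representation $z^S=\lambda+\mu q$, we have $\lambda_k=z_k^S-\mu q_k>0$. Hence $u_k=-a$. Put $b=-\nu\cdot u$, so that $b\ge\nu_{\min}\|u\|$. Since $a\le\|q\|\|u\|$ and $q\to0$, shrinking $B$ gives

$$-u_k\le\chi b\quad\text{whenever }q_k\le0. \tag{17}$$

**[Part 2].** We next show that

$$b\le C\sqrt W,\qquad W\le C(D+b^2). \tag{18}$$

The first bound follows from $b\le\|J^T\nu\|\le\beta\|\omega-\omega^*\|$ and (14).

For the second, let $\zeta$ be a minimizer of (1) for the group of all layers, divided by its $\ell_1$ norm. Then $\|J^T\zeta\|\le a/(\rho c_0\|q\|)\le Cb$. Strong convexity of $\zeta\cdot F$ on $B'$ gives $\zeta\cdot y\le\|J^T\zeta\|^2/(2\alpha)\le Cb^2$. By (16),

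$$\tfrac12W\le\tfrac12(E+D)\le\zeta\cdot(y+D\vec1)\le Cb^2+D.$$

**[Part 3].** A short step stays in $B'$. By Taylor's theorem, $y_i^+=y_i+hu_i+\frac12h^2s_i$ with $s_i\in[\alpha,\beta]$. In particular,

$$\chi E^+\le\chi E-\chi hb+\alpha h^2/4.$$

The value $W^+$ is the largest of $\chi E^+$ and the numbers $\chi E^+-y_k^+$. We bound these in turn.

1. If $q_k\le0$, then (17) gives $-y_k^+\le D+\chi hb-\alpha h^2/2$. Hence
$$\chi E^+-y_k^+\le W-\alpha h^2/4.$$

2. If $q_k>0$, then $F_k>\bar F$ by (10). So $y_k+D\ge\frac1m\sum_i(y_i+D)\ge(E+D)/m\ge W/m$. Since $|u_k|\le b/\nu_{\min}\le C\sqrt W$,
$$\chi E^+-y_k^+\le W-W/m+Ch\sqrt W+\alpha h^2/4.$$

3. By the second bound in (18),
$$\chi E^+\le W-(D+\chi hb)+\alpha h^2/4\le W-c\min\{W,h\sqrt W\}+\alpha h^2/4.$$

If $W\ge C_2h^2$ for a sufficiently large constant $C_2$, all three bounds are at most $W-\alpha h^2/4$. Otherwise all three are at most $C_1h^2$ for a suitable $C_1$. Q.E.D.

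**Proof of Theorem 3:**

**[Part 1].** For small $\bar\eta$, Lemma 2(a) keeps the run in $\Omega$. Thus $g_-\eta_t\le h_t\le g_+\eta_t$ for constants $g_\pm>0$. By (14), we can choose $w>0$ so small that $N=\{\omega\in B':W\le w\}$ lies in $B$. By (15), short steps never leave $N$.

The fair points of $\Omega$ outside the interior of $N$ form a compact unblocked set. So there is $\theta_1>0$ such that the descent bound of Lemma 1(b) holds on $(\Omega\cap\{\theta\le\theta_1\})\setminus N$.

By (9), once $\sum_{r<t}h_r^2$ exceeds a constant, $\theta(\omega^t)\le\theta_1$ holds permanently. After that, each step outside $N$ lowers $\bar F\in(0,R]$ by at least $c'h\ge c'h^2$. The run therefore enters $N$ before the sum of squared lengths exceeds another constant.

Put $M=C_1g_+^2$. Inside $N$, (15) gives $W_{t+1}\le\max\{W_t-\alpha h_t^2/4,\ M\eta^2\}$. Hence there is $T$, independent of $\eta$, $\gamma$ and $\omega^0$, such that

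$$\sum_{r<t}h_r^2\ge T\quad\Longrightarrow\quad\omega^t\in N\ \text{ and }\ W_t\le M\eta^2. \tag{19}$$

**[Part 2].** Let $t_0=\lceil4T/(g_-\eta)^2\rceil$. Choose $c$ so small that $\gamma^{t_0}\ge1-c\eta^2t_0\ge1/2$. Then (19) applies at $t_0$ and gives $W_{t_0}\le4M\eta_{t_0}^2$.

If $t\ge t_0$ and $W_t\le4M\eta_t^2$, then (15) yields

$$W_{t+1}\le\max\{4M-\alpha g_-^2/4,\ M\}\,\eta_t^2\le4M\gamma^2\eta_t^2=4M\eta_{t+1}^2.$$

The second inequality holds when $\bar\eta$ is small, since $\gamma$ is then close to $1$. Induction and (14) prove (13). Q.E.D.

The next result shows that rescaling, slow decay and a curvature assumption are all needed.

**Proposition 1.** *Let $\nabla^2F_i\preceq\beta I$. Let $\omega^*$ be fair with loss $F^*$, with $J(\omega^*)\ne0$ and $J(\omega^*)^T\nu=0$ for some $\nu>0$. Put $D_0=F^*-\min_iF_i(\omega^0)$.*

*(a) If $D_0>0$, the unscaled iteration $\omega^+=\omega-\eta v$ with $\eta\le2/\beta$ cannot converge to $\omega^*$. Such initial models have Lebesgue density one at $\omega^*$.*

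*(b) If $D_0>0$, any sequence of steps along unit directions with $Jd\le0$ needs $\sum h_t^2\ge D_0/\beta$ to bring all losses within $D_0/2$ of $F^*$.*

*(c) If some $\nabla^2F_k(\omega^*)$ is negative definite on $\ker J(\omega^*)$, no run with $\sum h_t^2=\infty$ converges to $\omega^*$.*

**Proof:** (a) Each loss changes by at most $-\eta a^2+\beta\eta^2a^2/2\le0$. For $x\notin\ker J(\omega^*)$, the nonzero vector $J(\omega^*)x$ is orthogonal to $\nu$, so it has a negative entry. Thus $D_0>0$ at $\omega^*+rx$ for all small $r>0$. This gives the density claim.

(b) Each step raises each loss by at most $\beta h^2/2$.

(c) Convergence would give $h_t\to0$ and $\nu\cdot u\to0$. Since $u\le0$, it would follow that $u\to0$, so the directions would approach $\ker J(\omega^*)$. Every late step would then lower $F_k$ by at least $ch^2$, forcing $F_k(\omega^t)\to-\infty$. Q.E.D.

In Theorem 3, $\sum_{r<t}h_r^2\le g_+^2\eta^2\min\{t,(1-\gamma^2)^{-1}\}$. By part (b), neither the waiting time of order $\eta^{-2}$ nor the restriction $1-\gamma=O(\eta^2)$ can be improved in order.

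### A.3 Related Work and Difference

**[FedLF, FedMDFG and FedFV].** The layer-wise program, the cosine objective and the combining of layers come from [12]. Rescaling also appears in FedFV [14] and FedMDFG [13]. In [12] it is motivated as a way to keep learning rates comparable across methods. We show that, together with the cosine objective, it can change the limit of training.

**[Conflict-free convergence theory].** Multiple-gradient descent is analyzed in [4, 5]. Hu, Ho and Yu [9] obtain an $O(t^{-1/2})$ stationarity rate for a broad class of conflict-free aggregators. In the convex case they obtain $O(1/t)$ for a weighted loss whose weights are not prescribed. Recent block-wise analyses treat block-wise stationarity [8] or the gradient of the global objective [15]. Our results instead identify the limit, and cover limits that no method with nonincreasing losses can reach. Gwardys et al. [7] distinguish experimentally between first-order non-conflict and the absence of harm after a finite step. Our proofs exploit that gap.

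**[Methods with a prescribed target].** AFL [11] targets the minimax model, EPO search [10] targets a given ray of losses, and Pareto navigation [16] optimizes a criterion over the Pareto set. These methods permit directions that conflict with some objectives. Every direction used here satisfies (4).

**[Normalized gradient descent].** The idea that oscillations produce a slow drift comes from work on the edge of stability, notably [1, 2]. There, third derivatives of a single loss drive the drift. Here it is driven by differences between the Hessians of several objectives, and inequality (8) avoids tracking the direction of oscillation. The induction with geometric step lengths in Theorem 3 follows the classical argument for normalized subgradient methods [6].

## B Limitation Analysis and Future Work

(1) We assume exact gradients and full participation. Minibatch noise, multiple local epochs and stale gradients of absent clients are not covered.

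(2) The global results use a positive combining tolerance, so all layers are merged near stationary points. Only Lemma 3 allows separate groups there. The constants come from compactness and are not explicit.

(3) Flatness is required along all of $\ker J$. Neural networks with exactly flat directions do not meet this condition, and extending the results to them remains open. For FedLF, we also do not exclude runs that are unbounded or accumulate at the exceptional points of Theorem 2.

(4) Equal losses can be undesirable when clients differ in difficulty, as discussed in [3] and illustrated in Section A.2.2. Corollary 1(a) gives a conflict-free alternative with a Pareto optimal limit.
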